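\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Nil}{\mathbf{Nil}}
\newcommand{\Pair}{\mathbf{Pair}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\rec}{\mathbf{rec}}
\newcommand{\race}{\mathbf{race}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\HA}{\mathrm{HA}^{\omega}}
\newcommand{\PA}{\mathrm{PA}}
\newcommand{\PAw}{\mathrm{PA}^{\omega}}
\newcommand{\CFP}{\mathrm{CFP}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\Del}{\mathrm{Del}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\sg}{\mathrm{sg}}
\newcommand{\tick}{\mathsf{t}}
\newcommand{\look}{\mathsf{look}}
\newcommand{\tl}{\dot\lambda}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\lit}[1]{\lceil #1\rceil}
\newcommand{\er}[1]{\lVert #1\rVert}
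\newcommand{\ite}[3]{\mathbf{if}\ #1\ \mathbf{then}\ #2\ \mathbf{else}\ #3}

\begin{document}

\title{The cost of constructivity in program extraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Berger, Seisenberger, Spreen and Tsuiki asked for a fully constructive system
whose extracted programs are as efficient as those of their semi-constructive
concurrent logic. We give one for a finite type arithmetical counterpart of
that logic, in which threads are loops. Classical reasoning in the erased parts
of a proof, including the generalized Brouwer thesis, can be eliminated without
changing the program, up to $\eta$-reduction. Specifications with a positive
precondition and a negative postcondition are preserved. The target is
intuitionistic second-order arithmetic with erasure, or $\HA$ with erasure if
wellfounded recursion is not used.

We also compare this with the usual extraction into a total language. Every
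sequential oracle machine that terminates on all inputs, provably in Peano
arithmetic, is implemented by a call-by-name term of G\"odel's $\T$ with the
same queries and constant slowdown. On the other hand, for a bounded search of
type level three, and for concurrent pivoting, every program in $\T$ or in
system $\F$ suffers an unbounded slowdown.
\end{abstract}

\section{Introduction}
\label{sec-intro}

A constructive proof that a search succeeds contains a bound for the search.
The program extracted from the proof normally computes this bound, although
doing so may take far longer than searching. Semi-constructive systems avoid
the expense. They accept a classical termination argument and extract a program
that simply runs until it is done.

Concurrent Fixed Point Logic, $\CFP$~\cite{CFP}, which builds on~\cite{IFP},
is a system of this kind. In~\cite{BSST} it is used to extract a program for
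Gaussian elimination on exact real numbers that finds each pivot by a race
between unbounded searches. The proof is nonconstructive in two places. It is
known only classically that one of the searches succeeds, and the recursion
behind the searches is justified by a generalization of Brouwer's thesis which
implies Markov's principle. The authors warn, pointing to examples
in~\cite{PM}, that working with constructive bounds may make programs much
slower. They close with the problem of finding a fully constructive system that
retains the efficiency of theirs.

In this paper we give such a system, in the setting of arithmetic in finite
types, and we examine whether the feared loss really occurs. There are three
results.

First, there is no loss for sequential machines whose inputs are numbers,
sequences or Cauchy reals and which terminate on all such inputs, provably in
Peano arithmetic. Each of them is implemented by a constructively verified term
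of G\"odel's $\T$ that asks exactly the same queries and is slower only by a
constant factor (Thm.~\ref{thm-seq}). The factor does not depend on the
termination proof. Behind this is a total substitute for the fixed point
combinator that costs at most nine reduction steps per recursive call on
evaluated arguments (Thm.~\ref{thm-fix}).

Second, the loss is real and unbounded once an input can call back into the
program, or searches are raced. We exhibit a bounded search of type level three
that is faster, by an arbitrary amount on suitable inputs, than any given
program for the same functional in $\T$ or $\F$ (Thm.~\ref{thm-three}). We
prove a similar result for pivoting (Thm.~\ref{thm-pivot}). So the problem
cannot be solved by better proofs within the usual extraction into these
languages.

Third, it is solved by erasing constructive termination proofs. We describe an
extraction system with races and wellfounded recursion whose erased reasoning
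takes place in a background theory. Every derivation over a classical
background translates into one over an intuitionistic background with the same
program up to $\eta$-reduction, at all finite types (Thm.~\ref{thm-elim}).
Specifications with a positive precondition and a negative postcondition are
preserved. For these specifications we obtain every concurrent machine that is
provably totally correct in classical second-order arithmetic
(Thm.~\ref{thm-conc}). Our classical system is an arithmetical counterpart of
$\CFP$, not $\CFP$ itself. The differences are listed in
Sect.~\ref{sec-systems}.

The question which algorithms a total language can express goes back to
Colson~\cite{Colson91}. He also proved that $\T$ represents a large class of
unary algorithms on lazy natural numbers~\cite{Colson96}. Call-by-value $\T$ is
known to be inefficient~\cite{CF}. Andary, Patrou and Valarcher~\cite{APV}
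implement first-order algorithms of primitive recursive running time in a total
language without loss of efficiency. As far as we know, the idea of
interleaving an algorithm with the computation of its time bound is theirs.
Schwichtenberg~\cite{Schw} proved that $\T$ is closed under bar recursion of
lowest types with a $\T$-definable stopping condition, and direct constructions
are given in~\cite{OS,Xu}. These results concern definability.
Thm.~\ref{thm-fix} adds a constant bound on the cost of each call.

Erasing termination proofs is a familiar device in type
theory~\cite{Nuprl,BC} and in Minlog~\cite{SW}. What we add is that classical
reasoning in the erased part yields no further programs. The proof combines
Friedman's translation~\cite{Friedman}, forcing in the style of Buchholz and of
Coquand and Hofmann (see~\cite{CH,Avigad}), and the idea of Kleene's
slash~\cite{Kleene}. The comparison of three runs in Thm.~\ref{thm-three} is
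suggested by Sieber's sequentiality relations~\cite{Sieber}.

Sect.~\ref{sec-programs} fixes the languages and theories.
Sect.~\ref{sec-recursion} contains the implementation in $\T$ and
Sect.~\ref{sec-lower} the lower bounds. In Sect.~\ref{sec-erased} we introduce
the constructive system and eliminate classical logic, and in
Sect.~\ref{sec-conc} we apply this to concurrent algorithms and Gaussian
elimination.

\section{Programs and proofs}
\label{sec-programs}

\emph{Types} are built by $\to$ and $\times$ from the type $\iota$ of finite
binary trees. The language $\T$ is the typed $\lambda$-calculus with the
constructors $\Nil$ and $\Pair$ of $\iota$ and a recursor $\R$ at every type.
Apart from those for products, the reduction rules are
\begin{gather*}
(\lambda x.M)\,N\to M[N/x],\qquad \R(P,Q,\Nil)\to P,\\
\R(P,Q,\Pair(M,N))\to Q\,M\,N\,\R(P,Q,M)\,\R(P,Q,N).
\end{gather*}
As in~\cite{CFP}, evaluation is call-by-name. A term of type $\iota$ is head
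reduced to a constructor, and then the components are evaluated from left to
right. \emph{Time} is the number of reduction steps. Case distinction is an
instance of $\R$. By $\F$ we mean the polymorphic extension of $\T$, with types
erased before running. The fixed point operator, $\rec\,M\to M\,(\rec\,M)$,
belongs to neither language.

A \emph{tree} is a closed term built from the two constructors alone. Lists are
nested pairs, and numerals are given by $0=\Nil$ and $n+1=\Pair(\Nil,n)$. We
write $\len(v)$ for the length of the right spine of $v$. An \emph{oracle} is a
constant $f:\iota\to\iota$ standing for an arbitrary function on trees. To
reduce $f\,N$, one evaluates $N$ to a tree $v$, the \emph{query}, and passes in
one step to the tree $f(v)$. We let every tree code a rational number. A
\emph{name} of a real number is a function $f$ with
$|f(n)-f(m)|\le 2^{-n}+2^{-m}$ for all numerals $n,m$.

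$\HA$ is intuitionistic arithmetic over the terms of $\T$, with equality at
type $\iota$ and induction on trees. Formulas are identified up to conversion,
$\bot$ is $0=1$, and $\lor$ is defined by means of $\exists$. The theory
$\HA_2$ has in addition universal quantifiers for predicates on $\iota$, with
full comprehension. The classical versions are $\PAw$ and $\PAw_2$. By $\PA$ we
mean first-order Peano arithmetic with free function variables, trees being
coded by numbers.

A formula is \emph{positive} if it is built from equations by $\land$,
$\forall x$ and $\exists x$. It is \emph{negative} if it is built from
equations by $\land$, $\to$ and $\forall x$. It is $\Sigma_1$ if it has the
form $\exists\vec x\,(s=t)$ with $\vec x$ of type $\iota$. Decidable conditions
are written as equations. We use two standard facts~\cite{Troelstra}.
\begin{itemize}
\item[(S1)] A negative formula provable in $\PAw$ is provable in $\HA$.
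\item[(S2)] If $\PA$ proves a $\Sigma_1$ formula, then there are $\T$-terms in
its free variables that witness it, provably in $\HA$.
\end{itemize}

\section{Recursion in G\"odel's T}
\label{sec-recursion}

\subsection{A total fixed point combinator}

Let $W$ be a nonempty set of finite sequences of trees that is closed under
initial segments. We think of its members as the possible sequences of
arguments of nested recursive calls. An infinite sequence
$\rho=\rho_0,\rho_1,\ldots$ of trees is regarded as the oracle
$v\mapsto\rho_{\len(v)}$. A closed oracle-free $\T$-term
$b:(\iota\to\iota)\to\iota$ \emph{bars} $W$ if, for every $\rho$,
\[
(\rho_0,\ldots,\rho_{n-1})\notin W\quad\text{where } n=\len(b\,\rho).
\]

\begin{theorem}
\label{thm-fix}
Suppose $b$ bars $W$. Let $\tau$ be a type and let
$s:(\iota\to\tau)\to\iota\to\tau$ and $z:\iota\to\tau$ be variables. There are
$\T$-terms $X_w:\iota\to\tau$, for $w\in W$, with no free variables other than
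$s,z$, such that:
\begin{itemize}
\item[(a)] If $wa\in W$, then $X_w\,a$ reduces to $s\,X_{wa}\,a$ in at most
nine steps.
\item[(b)] Let $C(a,y)$ be a formula and write $p\in C$ for
$\forall a\,C(a,p\,a)$. Then $\HA$ proves
\[
z\in C\land\forall p\,(p\in C\to s\,p\in C)\ \to\ X_{\langle\rangle}\in C.
\]
\end{itemize}
\end{theorem}

\begin{proof}
The plan is to run the computation of $b\,\rho$, where $\rho$ is the sequence
of arguments of the recursive calls, and to let each of its steps supply one
unfolding of $s$. When it needs an argument that has not appeared yet, it
supplies idle steps until it has. We may assume that $b$ contains no products.

\emph{Evaluation of the bound.}
Fix $\rho$. We extend the syntax by terms $\rho(N)$, by literals $\lit v$, and
by terms $\R_v(P,Q)$, for trees $v$. We read $\Nil$ as $\lit\Nil$. Values $V$
are literals and abstractions. The relation $\Downarrow$ is generated by
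$V\Downarrow V$ and
\[
\begin{array}{ll}
M\,N\Downarrow V
 &\text{if } M\Downarrow\lambda x.M_0,\ M_0[N/x]\Downarrow V,\\
\Pair(M,N)\Downarrow\lit{\Pair(u,v)}
 &\text{if } M\Downarrow\lit u,\ N\Downarrow\lit v,\\
\R(P,Q,N)\Downarrow V
 &\text{if } N\Downarrow\lit v,\ \R_v(P,Q)\Downarrow V,\\
\R_{\Nil}(P,Q)\Downarrow V
 &\text{if } P\Downarrow V,\\
\R_{\Pair(u,v)}(P,Q)\Downarrow V
 &\text{if } Q\,\lit u\,\lit v\,\R_u(P,Q)\,\R_v(P,Q)\Downarrow V,\\
\rho(N)\Downarrow\lit{\rho_{\len(v)}}
 &\text{if } N\Downarrow\lit v.
\end{array}
\]
By strong normalization and confluence, every closed term of type $\iota$
evaluates to the literal of the tree it denotes. Let $h_0=\Nil$ and
$h_{n+1}=\Pair(\rho_n,h_n)$. Choose a closed oracle-free term $\look$ that
indexes a list from its end, so that
$\look\,\lit v\,\lit{h_n}\Downarrow\lit{\rho_{\len(v)}}$ whenever $\len(v)<n$.

\emph{The translation.}
Put $\kappa=\iota\to\iota\to\tau$ and
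\[
\tick=\lambda r\,h\,a.\ s\,(r\,\Pair(a,h))\,a\ :\ \kappa\to\kappa .
\]
We abbreviate $\lambda\vec x.\,\tick\,r$ by $\tl\vec x.\,r$. The following is
Plotkin's call-by-name continuation translation~\cite{Plotkin} with $\tl$ in
place of $\lambda$. Put $\lit v^*=v$, $(\lambda x.M)^*=\tl x\,k.\,\ov M\,k$, and
\begin{align*}
\ov x&=x,\qquad\qquad \ov V=\tl k.\,k\,V^*,\\
\ov{M\,N}&=\tl k.\,\ov M\,(\tl m.\,m\,\ov N\,k),\\
\ov{\Pair(M,N)}&=\tl k.\,\ov M\,(\tl u.\,\ov N\,(\tl v.\,k\,\Pair(u,v))),\\
\ov{\R(P,Q,N)}&=\tl k.\,\ov N\,(\tl v.\,\ov{\R_v(P,Q)}\,k),\\
\ov{\R_v(P,Q)}&=\R\bigl(\tl k.\,\ov P\,k,\ \
  \tl u\,u'\,y\,y'\,k.\,\ov{Q\,\lit u\,\lit{u'}\,y\,y'}\;k,\ \ v\bigr),\\
\ov{\rho(N)}&=\tl k.\,\ov N\,
  \bigl(\tl v.\,\R(\tick\,q_{v,k},\ \tl u\,u'\,y\,y'.\,y',\ v)\bigr),\\
q_{v,k}&=\lambda h.\,\tick\,(\ov{\look\,\lit v\,\lit h}\;k)\,h .
\end{align*}
Here literals and subscripts may contain variables of type $\iota$. The
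translation commutes with substitution. If $M:\sigma$, then
$\ov M:\ov\sigma$, where $\ov\sigma=(\sigma^*\to\kappa)\to\kappa$,
$\iota^*=\iota$ and $(\sigma\to\sigma')^*=\ov\sigma\to\ov{\sigma'}$.

\emph{Chains.}
For $r,r':\kappa$ write $r\rhd_n r'$ if $r\,h_n\,a$ reduces in at most six
steps to $\tick\,r'\,h_n\,a$, where $\tick$ and $a$ are treated as variables.
In that case $r'$ is determined by $r$ and $h_n$. A \emph{chain} is a sequence
of such links, $r_n\rhd_n r_{n+1}\rhd_{n+1}\cdots$. Write $r\Rightarrow r'$ if
for every starting index there is a chain from $r$ to $r'$.

\paragraph{Claim.}
If $M\Downarrow V$, then $\ov M\,k\Rightarrow k\,V^*$ for every $k$. If $M$ is
$\rho(N)$ and $N\Downarrow\lit v$, these chains have more than $\len(v)$ links.
\medskip

We use induction on the derivation of $M\Downarrow V$, first for terms without
$\rho$ and then for all terms. For a value there is a single link. For an
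application, with $k'=\tl m.\,m\,\ov N\,k$,
\[
\ov{M\,N}\,k\rhd\ov M\,k'\Rightarrow k'\,(\lambda x.M_0)^*
\rhd(\lambda x.M_0)^*\,\ov N\,k\rhd\ov{M_0[N/x]}\,k\Rightarrow k\,V^* .
\]
For $\Pair(M,N)$ and $\R(P,Q,N)$, the chains of the two premises are joined in
the same way by links of one step each. The term $\ov{\R_v(P,Q)}\,k$ is linked
to the translation of the premise, applied to $k$. This takes two steps if
$v=\Nil$ and six steps otherwise.

For $\rho(N)$ with $N\Downarrow\lit v$, the induction hypothesis leads to
$\R(\tick\,q_{v,k},\ldots,v)$. From there $\len(v)$ links of five steps descend
the right spine of $v$, and one more link gives $q_{v,k}$. The current index
$n$ now exceeds $\len(v)$, and
\[
q_{v,k}\ \rhd_n\ \ov{\look\,\lit v\,\lit{h_n}}\;k\ \Rightarrow\ k\,\rho_{\len(v)}
\]
by the Claim for terms without $\rho$. This proves the Claim.

\emph{Proof of (a).}
Let
\[
r_0=\ov{\rho(b\,(\lambda x.\rho(x)))}\ (\lambda v\,h.\,z).
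\]
This $\T$-term contains no oracle and is the same for all $\rho$. By the Claim,
the chain $r_0\rhd_0r_1\rhd_1\cdots$ has more than $\len(b\,\rho)$ links. Let
$w\in W$ have length $n$ and let $\rho$ extend $w$. Then $n<\len(b\,\rho)$,
since $b$ bars $W$. Hence $r_n$ exists, and it depends only on $w$. Set
$X_w=r_n\,h_n$. If $wa\in W$, choose $\rho$ extending $wa$. Then $X_w\,a$
reduces in at most six steps to $\tick\,r_{n+1}\,h_n\,a$, and in three more to
$s\,(r_{n+1}\,h_{n+1})\,a=s\,X_{wa}\,a$.

\emph{Proof of (b).}
Regard $\kappa$ as a ground type. Call every object of type $\iota$ good, call
$r:\kappa$ good if $\forall h\,(r\,h\in C)$, and call a function good if it maps
good arguments to good results. Under the hypotheses of (b), the terms $\tick$,
$\lambda v\,h.z$ and $\lambda e\,h.\,e\,h\,h:(\iota\to\kappa)\to\kappa$ are
good. Up to conversion, $r_0$ is built from these three by application,
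abstraction, constructors and recursors. These operations preserve goodness,
the recursors by induction on trees. So $r_0$ is good, and
$X_{\langle\rangle}=r_0\,\Nil\in C$.
\end{proof}

\subsection{Sequential machines}

A \emph{machine} has trees as states and starts in its input $x$. In one
transition it performs a fixed finite nest of case distinctions on the state,
binding variables to subtrees, and arrives at one of three instructions:
\begin{itemize}
\item $\mathbf{out}(p)$: halt with output $p$;
\item $\mathbf{next}(p)$: continue in state $p$;
\item $\mathbf{ask}(p,q)$: continue in state $\Pair(f(p),q)$, where $f$ is the
oracle.
\end{itemize}
Here $p$ and $q$ are built from the variables by constructors. These are the
usual while programs over immutable trees.

An \emph{input condition} is a universal formula $D(f)$ together with a
primitive recursive notion of \emph{consistency} for finite sets of
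query--answer pairs, with two properties. Every finite part of a function
satisfying $D$ is consistent. Conversely, provably in $\PA$, the union of an
increasing sequence of consistent sets extends to a function satisfying $D$
that is arithmetically defined from the sequence.

The trivial condition is an example: consistent means single-valued, and the
missing values are $\Nil$. Another example says that each $f(i,\cdot)$ names a
real number. Here consistency also requires the Cauchy inequalities between the
values present. Let $x_i$ be the supremum of the numbers $f(i,n)-2^{-n}$ that
occur, or $0$ if none occurs. The missing values can then be taken to be
$2^{-n}\lfloor 2^nx_i\rfloor$.

\begin{theorem}
\label{thm-seq}
Let $D$ be an input condition and $K(x,f,y)$ a negative arithmetical formula.
Suppose $\PA$ proves that, whenever $D(f)$ holds, a given machine halts on $x$
and $f$ with an output satisfying $K$. Then there is a closed $\T$-term $N$
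such that:
\begin{itemize}
\item[(a)] $\HA$ proves $D(f)\to K(x,f,N\,x\,f)$.
\item[(b)] For every tree $x$ and every oracle $f$ satisfying $D$, the
evaluation of $N\,x\,f$ asks the same queries as the machine, in the same
order, and gives the same output. It takes at most $c\,t$ steps, where $t$ is
the number of transitions and $c$ depends only on the machine.
\end{itemize}
\end{theorem}

\begin{proof}
Let $W$ consist of the finite sequences of states in which each state is a
possible successor of the preceding one, and in which the queries and answers
shown by every initial segment are consistent. This set is primitive recursive.
It contains all computations with oracles satisfying $D$.

We argue in $\PA$ that $W$ has no infinite branch $\rho$. If it had, the
query--answer pairs of $\rho$ would extend to a function $g$ satisfying $D$ and
arithmetical in $\rho$. By induction, $\rho$ would be the computation on
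$\rho_0$ and $g$. But substituting the definition of $g$ for $f$ in the given
proof shows that this computation halts. By (S2), some $\T$-term $b$ bars $W$.
Note that $b$ reads only the states of the machine and never the oracle.

Let $s_f=\lambda r\,a.\ldots$ perform the case distinctions of the machine on
$a$, with the three instructions replaced by $p$, by $r\,p$, and by
\[
\mathbf{case}\ f\,p\ \mathbf{of}\
\{\Nil\to r\,\Pair(\Nil,q);\ \Pair(u,v)\to r\,\Pair(\Pair(u,v),q)\}.
\]
For a tree $a$, the term $s_f\,r\,a$ reduces in a bounded number of steps to
the output, or to $r\,a'$ where the tree $a'$ is the next state. It asks the
query of this transition, if there is one, and no other.

Write $D(f)$ as $\forall n\,D_0(f,n)$. Apply (S2) to the statement that there
are $n,t$ such that $D_0(f,n)$ implies halting within $t$ transitions. This
gives a possibly inefficient $\T$-term $N_0$ such that, provably in $\HA$ from
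$D(f)$, the machine halts with output $N_0\,x\,f$. Set
\[
N=\lambda x\,f.\ X_{\langle\rangle}[s_f/s,\ (\lambda a.\,N_0\,x\,f)/z]\ x .
\]
Part (b) follows from Thm.~\ref{thm-fix}(a). In particular, $N_0$ is never
evaluated. For (a), assume $D(f)$ and let $C(a,y)$ say that $y=N_0\,x\,f$ if
$a$ occurs in the computation on $x$ and $f$. The hypotheses of
Thm.~\ref{thm-fix}(b) hold, so $N\,x\,f=N_0\,x\,f$. That the output satisfies
$K$ is provable in $\HA$ by (S1).
\end{proof}

\emph{Remark.} By (a), $N$ is the program extracted by modified realizability
from an $\HA$ proof of $\forall x,f\,(D(f)\to\exists y\,K)$, namely the proof
that uses $N\,x\,f$ as its witness.

\section{Lower bounds}
\label{sec-lower}

We now show that Thm.~\ref{thm-seq} extends neither to the next type level nor
to races. Let $M\oplus N$ be a term that may reduce to $M$ or to $N$.

\begin{lemma}
\label{lem-finite}
A closed term of type $\iota$ of $\F$, possibly containing oracles and
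$\oplus$, has finitely many runs, and all of them terminate.
\end{lemma}

\begin{proof}
The reducibility proof of strong normalization~\cite{GLT} applies, with
$M\oplus N$ and oracle calls counted as neutral terms. The tree of runs
branches finitely, so it is finite by K\"onig's lemma.
\end{proof}

Write $[M,N]$ for $\lambda k.\,\ite{k=\Nil}{M}{N}$. Let $\mathrm{lt}(n,v)$ be
$1$ if $n<\len(v)$ and $0$ otherwise. For $F:(\iota\to\iota)\to\iota$ and
$H:\iota\to\iota$ define
\[
\Phi(F,H)=\text{the least $n$ with }
F\,[\mathrm{lt}(n,H\,0),\mathrm{lt}(n,H\,1)]=F\,[0,0].
\]
Provably in $\HA$, the equation holds for $n=\max(\len(H\,0),\len(H\,1))$.
Hence $\Phi$ is definable in $\T$. Let $S$ be the program, written with $\rec$,
that tests $n=0,1,2,\ldots$ without computing this bound.

\begin{theorem}
\label{thm-three}
Let $N$ be a closed term of $\T$ or $\F$ that computes $\Phi$ on all closed
$\T$-terms. For every sufficiently large $m$ there are closed $\T$-terms
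$F^d,H^d$ $(d\in\mathbb N)$ such that $S\,F^d\,H^d$ takes $O(m^2)$ steps,
uniformly in $d$, while $N\,F^d\,H^d$ takes at least $d$ steps.
\end{theorem}

\begin{proof}
Let $\sg$ map $\Nil$ to $0$ and pairs to $1$. With a variable
$\Delta:\iota\to\iota$, consider the three inputs
\[
\begin{array}{ll}
F_1=\lambda h.\,\sg(h\,0), & H_1=[m,\Delta\,m],\\
F_2=\lambda h.\,\sg(h\,1), & H_2=[\Delta\,m,m],\\
F_3=\lambda h.\,\ite{\sg(h\,0)=\sg(h\,1)}{\sg(h\,0)}{\Delta\,0},
 & H_3=[m,m].
\end{array}
\]
We will replace $\Delta$ by a term for the identity that takes at least $d$
steps. Then $\Phi(F_i,H_i)=m$ for each $i$. On each of the inputs, $S$ makes
$m+1$ tests of cost $O(m)$ and never calls $\Delta$.

By Lemma~\ref{lem-finite}, the term
\begin{equation}
\label{eq-erratic}
N\,(\lambda h.\,0\oplus1)\,(\lambda k.\,0)
\end{equation}
has finitely many possible results. Let $m$ be none of them. It suffices to
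show that the evaluation of $N\,F_i\,H_i$ calls $\Delta$ for some $i$.

Suppose not. Then all three evaluations still give $m$ if $\Delta$ is replaced
by the everywhere undefined function, which we now do. In the Scott domain
semantics of programs~\cite{IFP},
\[
F_3\sqsubseteq F_1,\quad F_3\sqsubseteq F_2,\qquad
H_1\sqsubseteq H_3,\quad H_2\sqsubseteq H_3 .
\]
So inputs 1 and 3 have the upper bound $(F_1,H_3)$, and inputs 2 and 3 have the
upper bound $(F_2,H_3)$. Monotonicity gives:
\begin{itemize}
\item[$(*)$] If a term of type $\iota$ in the variables $F,H$ reduces to a
constructor for each of the three inputs, then it is the same constructor each
time.
\end{itemize}

Evaluate $N\,F\,H$ with $F$ and $H$ as variables. The three actual evaluations
follow this one until a term $H\,Q$ or $F\,Q$ is due for evaluation.

The case $H\,Q$ is impossible. All three instances of $Q$ would have to reduce
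to a constructor, and by $(*)$ to the same one. If it is $\Nil$, the second
evaluation diverges. Otherwise the first one does.

In the case $F\,Q$, the three instances evaluate to $0$ or $1$, and by $(*)$
they agree. Replace this occurrence of $F\,Q$ by the common value and continue.

In this way we follow a run of (\ref{eq-erratic}). It terminates, and its
result is that of the three evaluations, namely $m$. This contradicts the
choice of $m$.
\end{proof}

For races, consider the following instance of pivoting. Given names $f,g$ of
reals $x,y$ with $\max(|x|,|y|)\ge1$, indicate one of the two numbers that is
not zero and give its sign. The method of~\cite{BSST} races a search for $n$
with $|f(n)|>2^{-n}$ against the same search for $g$. Let $f_m$ be the name of
$2^{-m}$ whose value at $v$ is $0$ if $\len(v)<m$ and $2^{-m}$ otherwise. On
$f_m$, the first thread succeeds after $m+2$ queries, however slowly $g$
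answers.

If total terms are raced, then every execution becomes a run with $\oplus$ once
the losing threads are deleted. The next theorem says that such a program has
to wait for $g$.

\begin{theorem}
\label{thm-pivot}
Let $N$ be a closed term of $\T$ or $\F$ with $\oplus$ all of whose runs solve
this pivoting problem. Let $g$ be the constant name of $1$. For every
sufficiently large $m$, each run of $N\,f_m\,g$ queries $g$.
\end{theorem}

\begin{proof}
Let $f$ be the constant name of $0$. By Lemma~\ref{lem-finite}, we can take $m$
larger than $\len(v)$ for all queries $v$ in all runs of $N\,f\,g$. Then
$N\,f_m\,g$ has the same runs as $N\,f\,g$. A run that does not query $g$ is
also a run on the constant names of $0$ and $-1$. But no output is correct for
both $(0,1)$ and $(0,-1)$.
\end{proof}

\section{Erased proofs}
\label{sec-erased}

\subsection{The extraction systems}
\label{sec-systems}

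Let $\LL$, the \emph{background theory}, be one of $\HA$, $\PAw$, $\HA_2$,
$\PAw_2$. The formulas of the system $\E(\LL)$ are
\[
A::=\er B\mid A\land A\mid A\to A\mid\forall x\,A\mid\exists x\,A
\]
where $B$ is a formula of $\LL$ without free predicate variables. The bars mean
that the proof of $B$ is erased. We write $A^-$ for $A$ with the bars deleted.
\emph{Harrop formulas} $H$ are those of the forms $\er B$, $H\land H$,
$A\to H$ and $\forall x\,H$.

The system has the rules of intuitionistic natural deduction, the rule of
induction on trees, ex falso from $\er\bot$, replacement along $\er{s=t}$, and
\[
\frac{A_1\quad\cdots\quad A_n}{H}\ \text{(Erase)}\qquad
\text{if $H$ is Harrop and }\LL\vdash A_1^-\land\cdots\land A_n^-\to H^- .
\]
Programs are extracted as usual, with all derivations of Harrop formulas
omitted. So an inference that introduces or eliminates a Harrop premise or a
Harrop conjunct leaves the program unchanged. Induction gives $\R$. Existential
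introduction gives a pair, and existential elimination evaluates the pair once
and binds its components.

There are two further rules. A \emph{loop} with step function
$g:\iota\to\iota$ passes from state $a$ to state $a'$ if
$g\,a=\Pair(\Nil,a')$. Otherwise it stops and delivers $g\,a$. Let
$\Del(g,l,v)$ be the $\Sigma_1$ formula saying that the loop delivers $v$ when
started in some member of the list $l$. For $\T$-terms $g,l$ we have
\[
\frac{\er{\exists v\,\Del(g,l,v)}\qquad\er{\forall v\,(\Del(g,l,v)\to B)}}
     {\exists v\,\er B}\ \text{(Race)}.
\]
Its program, $\race(g,l)$, runs one loop for each member of $l$, concurrently
and fairly, and returns as witness the value delivered first. Some of the loops
may run forever. With one thread this is unbounded search.

If $\LL$ is second-order and $y\prec x$ is any of its formulas without free
predicate variables, with $x,y:\iota$, put
\[
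\Acc_\prec(t)\ :=\ \forall X\,\bigl(\forall x\,(\forall y\,(y\prec x\to X(y))
\to X(x))\to X(t)\bigr).
\]
In this case we also have, for $x$ not free in $\Gamma$,
\[
\frac{\Gamma\vdash\er{\Acc_\prec(t)}\qquad
      \Gamma,\ \forall y\,(\er{y\prec x}\to A(y))\vdash A(x)}
     {\Gamma\vdash A(t)}\ \text{(WF)}.
\]
Its program is $\rec\,(\lambda r\,x.P)\,t$, where $P$ is the program of the
right premise and $r$ is the variable of the discharged assumption.

Extraction is sound by the usual argument for realizability with truth. Take as
objects the closed $\T$-terms with oracles. A Harrop formula is realized if it
is true. A program realizes $\exists x\,A(x)$ if each of its fair evaluations
gives an object $t$ paired with a realizer of $A(t)$. In (Race), the first
premise ensures termination, and the second ensures that every possible winner
is a witness. For (WF) one uses induction along $\prec$.

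Deleting the bars turns every rule into a derived rule of $\LL$. Hence
\begin{equation}
\label{eq-delete}
\Gamma\vdash A\text{ in }\E(\LL)\quad\text{implies}\quad
\Gamma^-\vdash A^-\text{ in }\LL .
\end{equation}
In this sense $\E(\HA)$ and $\E(\HA_2)$ are \emph{fully constructive}: their
derivations are annotated intuitionistic proofs.

The systems $\E(\PAw)$ and $\E(\PAw_2)$ are semi-constructive. As in the rule
(Conc-class-or-n) of~\cite{BSST}, a race may be started as soon as it is
contradictory that all threads fail. Furthermore, $\PAw_2$ proves the
generalized Brouwer thesis of~\cite{BSST}, that an element with no descending
path is accessible, since classically every inaccessible element has an
inaccessible predecessor. These systems differ from $\CFP$ as follows.
Quantifiers range over objects of finite type and carry witnesses. Inductive
and coinductive predicates, which are definable in second-order logic, occur
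only between bars. Threads are loops, and there is no restriction connective.

\subsection{Forcing}

From now on $(\LL^c,\LL^i)$ is either $(\PAw,\HA)$ or $(\PAw_2,\HA_2)$.

\begin{lemma}
\label{lem-box}
To each formula $B$ without free predicate variables one can assign a formula
$\Box B$ with the same free variables, compatibly with substitution, such that:
\begin{itemize}
\item[(1)] If $\LL^c\vdash B_1\land\cdots\land B_n\to B$, then
$\LL^i\vdash\Box B_1\land\cdots\land\Box B_n\to\Box B$.
\item[(2)] $\LL^i\vdash B\to\Box B$ if $B$ is positive.
\item[(3)] $\LL^i\vdash\Box B\to B$ if $B$ is $\Sigma_1$ or negative.
\item[(4)] In the second-order case,
$\LL^i\vdash\Box\Acc_\prec(x_0)\to\Acc_{\prec'}(x_0)$, where $y\prec'x$ is
$\Box(y\prec x)$.
\end{itemize}
\end{lemma}

\begin{proof}
We treat the second-order case first. Let $u,v$ range over finite sequences of
trees, with $v\ge u$ meaning that $v$ extends $u$. Let $E$ be a predicate on
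sequences that is monotone, that is, closed under extension. For a predicate
$P$ on sequences put
\[
({\sim}P)(u)\ :=\ \forall v\ge u\,(P(v)\to E(v)).
\]
Associate with each predicate variable $X$ a variable $X'$ with an extra
argument, and define
\begin{align*}
u\Vdash s=t\ &:=\ ({\sim}{\sim}\lambda v.\,s=t)(u),\\
u\Vdash X(t)\ &:=\ ({\sim}{\sim}\lambda v.\,X'(t,v))(u),\\
u\Vdash\exists x\,B\ &:=\ ({\sim}{\sim}\lambda v.\,\exists x\,v\Vdash B)(u),\\
u\Vdash B\to C\ &:=\ \forall v\ge u\,(v\Vdash B\to v\Vdash C).
\end{align*}
Forcing commutes with $\land$ and $\forall x$, and it turns $\forall X$ into
$\forall X'$. Let
\[
\Box B\ :=\ \forall E\,(E\text{ monotone}\to\forall u\ u\Vdash B).
\]

(1) This is the negative translation followed by the Kripke interpretation of
minimal logic, with $E$ for falsity. By induction on $B$, the predicate
$P=\lambda u.\,u\Vdash B$ is monotone and satisfies
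${\sim}{\sim}P\leftrightarrow P$. Also, $u\Vdash\bot$ is equivalent to $E(u)$.
Hence the rules of classical logic and of equality preserve forcing.
Comprehension for $B(x)$ is forced by taking $v\Vdash B(x)$ for $X'(x,v)$.
Induction for $B(x)$ follows from induction for $u\Vdash B(x)$.

(2) By induction on the positive formula $B$, it implies $u\Vdash B$.

(3) If $B$ is $\Sigma_1$, let $E$ be constantly $B$. Going outwards from the
matrix, the forcing of each subformula of $B$, for any values of the quantified
variables, implies $B$. If $B$ is negative, let $E$ be empty. Since equations
are decidable, $u\Vdash B$ is then equivalent to $B$.

(4) Assume $\Box\Acc_\prec(x_0)$. Write $x_0v$ for $v$ with $x_0$ put in front.
We instantiate $\Box$ with
\[
E(v)\ :=\ \text{if $x_0v$ is $\prec'$-descending, then its last member is in }
\Acc_{\prec'} .
\]
This is permitted by full comprehension. The predicate $E$ is monotone because
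predecessors of accessible elements are accessible. Put
\[
X'(x,u)\ :=\ \forall v\ge u\,(x\text{ occurs in }x_0v\to E(v)).
\]
This has the form ${\sim}P$ with $P$ monotone, so $u\Vdash X(x)$ is equivalent
to $X'(x,u)$.

We show that $X$ is forced to be progressive. Suppose
$u\Vdash\forall y\,(y\prec x\to X(y))$. If $y\prec'x$, then
$u\Vdash y\prec x$ by the definition of $\Box$. Hence
\begin{equation}
\label{eq-pred}
X'(y,u)\quad\text{for all }y\prec'x .
\end{equation}
To prove $X'(x,u)$, let $v\ge u$, let $x$ occur in $x_0v$, and let $x_0v$ be
descending. We must show that the last member of $x_0v$ is accessible. If the
occurrence of $x$ is followed by some $y$, then $y\prec'x$, and
(\ref{eq-pred}) gives $E(v)$, as required. Otherwise $x$ is the last member.
For every $y\prec'x$, the sequence $x_0vy$ is descending and (\ref{eq-pred})
gives $E(vy)$, so $y$ is accessible. Hence $x$ is accessible.

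Since $\Acc_\prec(x_0)$ is forced, we obtain $X'(x_0,\langle\rangle)$. This
gives $E(\langle\rangle)$, and therefore $\Acc_{\prec'}(x_0)$.

In the first-order case, replace $E(v)$ by $\exists z\,(\alpha\,z=\Nil)$ and
let $\Box$ quantify over $\alpha:\iota\to\iota$. Both instances of $E$ used in
(3) are equivalent to one of this form, so the proofs of (1)--(3) go through
in $\HA$.
\end{proof}

\subsection{Elimination of classical logic}

Applying the forcing translation to a whole proof would change its program.
Instead we keep the computational structure of each formula and attach erased
conjuncts recording that it is forced. Write $A^\Box$ for $\er{\Box A^-}$. If
$A$ is Harrop, let $A^\circ=A^\Box$. For formulas that are not Harrop, let
\begin{align*}
(A\land B)^\circ&=A^\circ\land B^\circ, &
(A\to B)^\circ&=(A^\circ\to B^\circ)\land(A\to B)^\Box,\\
(\exists x\,A)^\circ&=\exists x\,A^\circ, &
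(\forall x\,A)^\circ&=(\forall x\,A^\circ)\land(\forall x\,A)^\Box .
\end{align*}
The formula $A^\circ$ is Harrop exactly if $A$ is, and programs for $A$ and for
$A^\circ$ have the same type.

\begin{theorem}[Elimination]
\label{thm-elim}
Every derivation of $\Gamma\vdash A$ in $\E(\LL^c)$ can be transformed into a
derivation of $\Gamma^\circ\vdash A^\circ$ in $\E(\LL^i)$ whose program
$\eta$-reduces to the original program. If (WF) is not used, the two programs
are identical.
\end{theorem}

\begin{proof}
First, $\LL^i$ proves $(C^\circ)^-\to\Box C^-$ for every $C$. For Harrop
formulas, implications and universal formulas this is immediate. For $\land$
and $\exists$ it follows by induction, using Lemma~\ref{lem-box}(1). By the
same lemma and (Erase), we conclude:
\begin{equation}
\label{eq-dagger}
\text{if }\Gamma^-\vdash B\text{ in }\LL^c,\text{ then }
\Gamma^\circ\vdash\er{\Box B}\text{ in }\E(\LL^i).
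\end{equation}
In view of (\ref{eq-delete}), every derivable sequent $\Gamma\vdash A$
therefore yields $\Gamma^\circ\vdash A^\Box$.

We use induction on the derivation. If $A$ is Harrop, we have just derived
$A^\circ$, and there is no program. Otherwise we consider the last rule.

Assumptions, the rules for $\land$ and $\exists$, and induction are translated
by the same rule applied to the translated formulas. After an introduction of
$\to$ or $\forall$ we add the conjunct $A^\Box$, and before an elimination we
drop that conjunct. Neither affects the program. For ex falso and replacement,
Lemma~\ref{lem-box}(3) recovers the erased equation from its translation.

For (Race), the translated premises are $\er{\Box\exists v\,\Del}$ and
$\er{\Box\forall v\,(\Del\to B)}$. By Lemma~\ref{lem-box}(3), the first gives
$\er{\exists v\,\Del}$. By parts (2) and (1), the second gives
$\er{\forall v\,(\Del\to\Box B)}$. Now (Race), with the same $g$ and $l$,
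derives $\exists v\,\er{\Box B}$. This is the translated conclusion.

For (WF), let $I(x)$ be the discharged assumption
$\forall y\,(\er{y\prec x}\to A(y))$, and let $J(x)$ be
$\er{\Box\Acc_\prec(x)}$. The induction hypothesis gives
$\Gamma^\circ\vdash J(t)$, and it gives
$\Gamma^\circ,I(x)^\circ\vdash A(x)^\circ$ with some program $P$. By
Lemma~\ref{lem-box}(4) we get $\er{\Acc_{\prec'}(t)}$. We apply (WF) for
$\prec'$ to the formula $J(x)\to A(x)^\circ$. So assume $J(x)$ and, with
program variable $r$,
\[
\forall y\,(\er{y\prec'x}\to J(y)\to A(y)^\circ).
\]
By (\ref{eq-delete}), $\LL^c$ proves from $\Gamma^-$ that $A^-$ is progressive.
Hence it proves $I(x)^-$ from $\Gamma^-$ and $\Acc_\prec(x)$. By
(\ref{eq-dagger}) we obtain $I(x)^\Box$, and also
$(\er{y\prec x}\to A(y))^\Box$ for every $y$. Moreover, $J(x)$ and
$\er{y\prec'x}$ give $J(y)$, by Lemma~\ref{lem-box}(1). Since
$\er{y\prec x}^\circ$ is $\er{y\prec'x}$, these facts together derive
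$I(x)^\circ$, with the program $\lambda y.\,r\,y$.

Substituting this derivation for the assumption $I(x)^\circ$ gives
$A(x)^\circ$. Now (WF) and $J(t)$ yield $A(t)^\circ$. The program is
$\rec\,(\lambda r\,x.\,P[(\lambda y.\,r\,y)/r])\,t$, which $\eta$-reduces to
$\rec\,(\lambda r\,x.P)\,t$, and hence to the original program.
\end{proof}

\begin{corollary}
\label{cor-spec}
Let $G$ be positive and $K$ negative, with variables of arbitrary finite types.
A derivation of $\er G\vdash\exists y\,\er K$ in $\E(\LL^c)$ can be transformed
into a derivation of the same sequent in $\E(\LL^i)$. Up to $\eta$-reduction,
its program is the original one followed by unpacking and repacking the
resulting pair.
\end{corollary}

\begin{proof}
Thm.~\ref{thm-elim} gives $\er{\Box G}\vdash\exists y\,\er{\Box K}$. Apply
Lemma~\ref{lem-box}(2) to $G$ and Lemma~\ref{lem-box}(3) to $K$.
\end{proof}

\section{Concurrent algorithms}
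\label{sec-conc}

A \emph{concurrent machine} is a machine with the additional instruction
$\race(p,q)$. It starts a fixed sequential machine, with the same oracle, on
each member of the list $p$. It then continues in state $\Pair(v,q)$, where $v$
is the output of any thread that halts. Write $a'\prec a$ if $a'$ is a possible
successor of $a$ for the oracle $f$. The machine is \emph{totally correct} for
$K$ on $x,f$ if $\Acc_\prec(x)$ holds, every race reachable from $x$ has a
halting thread, and every reachable output $y$ satisfies $K(x,f,y)$.

\begin{theorem}
\label{thm-conc}
Let $G(x,f)$ be positive and $K(x,f,y)$ negative. Suppose $\PAw_2$ proves that
$G$ implies the total correctness of a given concurrent machine for $K$. Then
$\E(\HA_2)$ derives $\er G\vdash\exists y\,\er K$.

On trees $x$ and oracles $f$ satisfying $G$, the extracted program performs the
same queries and races as the machine. Each transition, of the main machine or
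of a thread, and each start of a thread costs a bounded number of steps.
\end{theorem}

\begin{proof}
In $\E(\PAw_2)$ assume $\er G$, and apply (WF) to
\[
A(a)\ :=\ \er{a\text{ is reachable from }x}\to\exists y\,\er K .
\]
The step follows the case distinctions of the machine, keeping the equations of
each case as erased premises. At $\mathbf{out}(p)$ we use the witness $p$. At
$\mathbf{next}(p)$ we use the induction hypothesis. At $\mathbf{ask}(p,q)$ we
distinguish cases on $f\,p$, as in the proof of Thm.~\ref{thm-seq}, and then use
the induction hypothesis.

At $\race(p,q)$ we apply (Race) to the list $p$. The step function performs one
transition of the thread machine. It returns $\Pair(\Nil,a')$ for a next state
$a'$ and $\Pair(1,v)$ for an output $v$. We unpack the winner's result and use
the induction hypothesis at $\Pair(v,q)$.

All side conditions are Harrop. They follow by (Erase) from $G$ and the
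equations of the case. All states passed on are evaluated trees, so the program
has the stated cost. Now apply Cor.~\ref{cor-spec}.
\end{proof}

The example that prompted the problem needs neither (WF) nor second-order
logic.

\begin{corollary}[Gaussian elimination]
\label{cor-gauss}
$\E(\HA)$ derives that a real $n\times n$ matrix has an inverse, from the
erased hypothesis that its determinant is apart from $0$.

The extracted program performs Gaussian elimination and finds each pivot by a
race of at most $n$ unbounded searches. It computes neither the determinant nor
a bound for any search.
\end{corollary}

\begin{proof}
Let $G$ say that the entries of the matrix $M$ are names of reals and that
$\exists k\,|\det M|\ge2^{-k}$. Let $K$ say that $M'$ is a matrix of names and
that $M'M$ is the unit matrix. Then $G$ is positive and $K$ is negative.

We carry out the induction of~\cite[Sect.~5]{BSST} in $\E(\PAw)$. Its claim for
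$i\le n$ is that a non-singular matrix that agrees with the unit matrix in
columns $i+1,\ldots,n$ has an inverse. In the step, the first $i$ entries of
column $i$ are not all zero. Classically, one of their names $f$ therefore
satisfies $|f(j)|>2^{1-j}$ for some $j$. This is the erased premise of a race
of $i$ searches, whose winner supplies a pivot of absolute value greater than
$2^{-j}$. Given the pivot and $j$, the row operations are $\T$-terms, and their
properties follow by (Erase). Cor.~\ref{cor-spec} turns this into a derivation
in $\E(\HA)$.
\end{proof}

\emph{Remark.} Some restriction on $G$ in Cor.~\ref{cor-spec} is necessary. For
$n=1$ and the negative hypothesis $\det M\neq0$, invertibility is derivable in
$\E(\PAw)$. But this statement implies Markov's principle, so by
(\ref{eq-delete}) it is not derivable in $\E(\HA)$.

\section{Conclusion}
\label{sec-conclusion}

In the systems studied here, the efficiency of semi-constructive extraction
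comes from erasing termination proofs. Allowing those proofs to be classical
adds no programs. For sequential machines that provably terminate under an
input condition, even erasure is unnecessary, because the computation of a
bound can be spread over the computation it bounds. For inputs that call back
into the program, and for races, extraction into $\T$ or $\F$ can lose an
arbitrary amount of time.

Our results have three limitations. Thm.~\ref{thm-elim} does not treat the
abstract sorts, the restriction connective or the computationally relevant
fixed points of $\CFP$. Algorithms obtained with these are covered only through
Thm.~\ref{thm-conc}, when they are given as concurrent machines with a
correctness proof in second-order arithmetic. Next, our elimination of
Brouwer's thesis for arbitrary relations uses impredicative comprehension, in
Lemma~\ref{lem-box}(4), whereas searches and races need only $\HA$. Finally,
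the bounds of Sect.~\ref{sec-recursion} count call-by-name steps and say
nothing about space. The combinator keeps all earlier arguments, and we do not
know whether this can be avoided.

\begin{thebibliography}{99}

\bibitem{APV} P.~Andary, B.~Patrou and P.~Valarcher, A representation theorem
for primitive recursive algorithms, \emph{Fund. Inform.} 107 (2011), 313--330.

\bibitem{Avigad} J.~Avigad, Interpreting classical theories in constructive
ones, \emph{J. Symbolic Logic} 65 (2000), 1785--1812.

\bibitem{BSST} U.~Berger, M.~Seisenberger, D.~Spreen and H.~Tsuiki, Concurrent
Gaussian elimination, arXiv:2305.10125 (2023).

\bibitem{IFP} U.~Berger and H.~Tsuiki, Intuitionistic fixed point logic,
\emph{Ann. Pure Appl. Logic} 172 (2021), 102903.

\bibitem{CFP} U.~Berger and H.~Tsuiki, Extracting total Amb programs from
proofs, arXiv:2307.12454 (2023).

\bibitem{BC} A.~Bove and V.~Capretta, Modelling general recursion in type
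theory, \emph{Math. Structures Comput. Sci.} 15 (2005), 671--708.

\bibitem{Colson91} L.~Colson, About primitive recursive algorithms,
\emph{Theoret. Comput. Sci.} 83 (1991), 57--69.

\bibitem{Colson96} L.~Colson, A unary representation result for system T,
\emph{Ann. Math. Artif. Intell.} 16 (1996), 385--403.

\bibitem{CF} L.~Colson and D.~Fredholm, System T, call-by-value and the minimum
problem, \emph{Theoret. Comput. Sci.} 206 (1998), 301--315.

\bibitem{Nuprl} R.~L.~Constable et al., \emph{Implementing Mathematics with the
Nuprl Proof Development System}, Prentice-Hall (1986).

\bibitem{CH} T.~Coquand and M.~Hofmann, A new method for establishing
conservativity of classical systems over their intuitionistic version,
\emph{Math. Structures Comput. Sci.} 9 (1999), 323--333.

\bibitem{Friedman} H.~Friedman, Classically and intuitionistically provably
recursive functions, in \emph{Higher Set Theory}, Lecture Notes in Math. 669,
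Springer (1978), 21--27.

\bibitem{GLT} J.-Y.~Girard, Y.~Lafont and P.~Taylor, \emph{Proofs and Types},
Cambridge University Press (1989).

\bibitem{Kleene} S.~C.~Kleene, Disjunction and existence under implication in
elementary intuitionistic formalisms, \emph{J. Symbolic Logic} 27 (1962),
11--18.

\bibitem{OS} P.~Oliva and S.~Steila, A direct proof of Schwichtenberg's bar
recursion closure theorem, \emph{J. Symbolic Logic} 83 (2018), 70--83.

\bibitem{PM} D.~Pattinson and M.~Mohammadian, Constructive domains with
classical witnesses, \emph{Log. Methods Comput. Sci.} 17(1) (2021).

\bibitem{Plotkin} G.~D.~Plotkin, Call-by-name, call-by-value and the
$\lambda$-calculus, \emph{Theoret. Comput. Sci.} 1 (1975), 125--159.

\bibitem{Schw} H.~Schwichtenberg, On bar recursion of types 0 and 1,
\emph{J. Symbolic Logic} 44 (1979), 325--329.

\bibitem{SW} H.~Schwichtenberg and S.~S.~Wainer, \emph{Proofs and
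Computations}, Cambridge University Press (2012).

\bibitem{Sieber} K.~Sieber, Reasoning about sequential functions via logical
relations, in \emph{Applications of Categories in Computer Science}, Cambridge
University Press (1992), 258--269.

\bibitem{Troelstra} A.~S.~Troelstra (ed.), \emph{Metamathematical Investigation
of Intuitionistic Arithmetic and Analysis}, Lecture Notes in Math. 344,
Springer (1973).

\bibitem{Xu} C.~Xu, The Gentzen-style monadic translation of G\"odel's System T
revisited, arXiv:2610.05187 (2026).

\end{thebibliography}

\end{document}
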